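\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\bsi}{{\boldsymbol{i}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ocol}{\Omega_{\rm col}}
\newcommand{\Ocon}{\Omega_{\rm conv}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Critical Learning Rate of Ensemble Kalman Inversion\\ with Batch Subsampling}
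\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Ensemble Kalman Inversion with batch subsampling, every particle switches independently between subsets of the data. The existing analysis needs a linear model, variance inflation and a learning rate that tends to zero. We study the method for nonlinear models, without inflation and at a constant learning rate $\eta$, and find a phase transition. Every point has an explicit critical learning rate $\eta_c$, which compares the covariance of the subset gradients with the Gauss--Newton matrix and does not depend on the ensemble size. Almost surely, any limit of the ensemble is a stationary point with $\eta\le\eta_c$. Conversely, every nondegenerate local minimiser with $\eta<\eta_c$ attracts nearby ensembles with probability close to one. The rescaled inverse ensemble covariance has a limit law of Wishart type, and for linear problems the error decays with the exact exponent $1/2$. For large, correctly modelled data sets, $\eta_c$ tends to one at the global minimiser. Under an identifiability condition, a learning rate slightly below one then excludes convergence to spurious local minimisers.
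\end{abstract}

\section{Introduction}
Calibrating a model against observations usually leads to a regularised least-squares problem. When derivatives of the model are not available, this problem can be approached by \emph{Ensemble Kalman Inversion} (EKI) \cite{ILS,SS}, which moves an ensemble of particles using only their model outputs. For large data sets one would like to use only a part of the data at any time.

Hanu, Latz and Schillings \cite{HLS} formulated two ways of doing so in continuous time. In \emph{single subsampling}, the whole ensemble follows one randomly switching data subset. In \emph{batch subsampling}, each particle has its own switching process. The mean time between two switches is called the \emph{learning rate}. Their convergence theory lets the learning rate tend to zero, concerns linear models and, for batch subsampling, requires variance inflation. They leave open both the removal of inflation and the nonlinear case. Moreover, ever faster switching is expensive, and their long experiments eventually keep the switching frequency fixed.

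This raises the question of how often the data really have to be switched. Under batch subsampling, two effects compete. The Kalman update contracts the ensemble, while the disagreement between data subsets pulls it apart. Both effects are quadratic in the ensemble covariance, so neither becomes negligible as the ensemble shrinks. We show that the outcome near a point $x$ is decided by the number
\[
\eta_c(x)=\frac{N}{N-1}\,\frac{1}{\lambda_{\max}\big(H(x)^{-1}S(x)\big)}.
\]
Here $N$ is the number of subsets, $H$ is their mean Gauss--Newton matrix and $S$ is the covariance of their gradients.

\subsection{Literature overview}
The continuous-time analysis of EKI goes back to \cite{SS}, and Tikhonov regularisation was added in \cite{CST}. Nonlinear models with full data are treated in \cite{CT} with inflation and in \cite{Weissmann} under strong convexity. Subsampling within EKI was suggested in \cite{KS}. Its analysis in \cite{HLS} builds on the stochastic gradient processes of \cite{Latz}, and was extended in \cite{HHKMSS} to single subsampling with nonlinear models, strongly convex potentials and a vanishing learning rate. These two papers are the closest to the present one.

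Independent noise on each particle also appears in EKI with perturbed observations \cite{BSWW} and in ensemble Kalman--Bucy filters, whose covariances are Riccati diffusions \cite{BDM}. That noise is of It\^o type. Random switching produces Stratonovich noise instead, and we shall see that the inverse covariance then has the generator of a Wishart process \cite{Bru,CFMT}. The inequality $\eta\le\eta_c$ turns out to be the condition of \cite{Bru} and \cite[Corollary 3.2]{MPS} under which such a process stays positive definite.

Stochastic approximation with decreasing steps avoids linearly unstable equilibria when the noise is sufficiently rich \cite{Pemantle}. For overparameterised models, stochastic gradient descent with a fixed step selects among global minimisers by dynamical stability \cite{WME,CE}. The selection found here has a different origin. It excludes even nondegenerate minimisers, although the effective step size, the ensemble covariance, would tend to zero there. Our basic tool is the classical perturbed test function method \cite{Kushner}.

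\subsection{Contributions and outline}
All results concern a fixed finite ensemble, a constant learning rate $\eta$ and no inflation.
\begin{enumerate}
\item For smooth nonlinear models, without convexity, any limit of the ensemble is almost surely a stationary point with $\eta\le\eta_c$ (Theorem~\ref{thm:nec}). Local minimisers that are isolated stationary points and satisfy $\eta<\eta_c$ are attracting (Theorem~\ref{thm:suf}). These two statements form the main result.
\item We identify the limit law of the rescaled inverse ensemble covariance (Theorem~\ref{thm:wishart}).
\item For linear models and every initial ensemble, the probability of convergence is zero above $\eta_c$ and positive below it. It equals one below $\eta_c$ if the subsets have a common Hessian. The error then decays with the exponent $1/2$ of full-data EKI (Theorem~\ref{thm:lin}).
\item For large data sets, $\eta_c$ separates the global minimiser from spurious ones (Corollary~\ref{cor:stat}).
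\end{enumerate}
The main difficulty is that the ensemble may become arbitrarily ill-conditioned, with contracting and expanding directions on different scales. Proposition~\ref{prop:int} resolves it by showing that any collapse is fast in an integrated sense, whatever the learning rate.

Section~\ref{sec:setting} defines the method. Section~\ref{sec:frame} describes its dynamics near a collapsed ensemble, and Section~\ref{sec:analysis} contains the theorems. We discuss large data sets in Section~\ref{sec:large} and conclude in Section~\ref{sec:concl}. Three technical proofs are given in the appendix.

\section{Problem setting and mathematical background}\label{sec:setting}
Let $X=\R^d$, $N\ge2$ and $I=\{1,\dots,N\}$. The data consist of subsets $y_i$ with forward maps $G_i$, $i\in I$. Given a regularisation parameter $\alpha\ge0$, we set
\[
R_i(x)=\begin{pmatrix}G_i(x)-y_i\\ (\alpha/N)^{1/2}x\end{pmatrix},\qquad
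\Phi_i=\tfrac12\|R_i\|^2,\qquad \Phi=\frac1N\sum_{i\in I}\Phi_i .
\]
The particular form of $R_i$ matters only in Section~\ref{sec:large}. With $\gamma_i=\nabla\Phi_i-\nabla\Phi$, define
\[
H(x)=\frac1N\sum_{i\in I}\mathrm DR_i(x)^\top \mathrm DR_i(x),\qquad
S(x)=\frac1N\sum_{i\in I}\gamma_i(x)\gamma_i(x)^\top .
\]

\subsection{Ensemble Kalman inversion with batch subsampling}
For an ensemble $\theta=(\theta^{(1)},\dots,\theta^{(J)})$ with $J\ge2$, put $n=J-1$ and
\[
m=\frac1J\sum_{j}\theta^{(j)},\qquad C=\frac1n\sum_j(\theta^{(j)}-m)(\theta^{(j)}-m)^\top,\qquad v=\tr C,\qquad P=C^{-1}.
\]
Let $\bsi(t;j)$, $j=1,\dots,J$, be independent Markov chains on $I$ with arbitrary initial states. Each chain waits for an exponential time with mean $\eta>0$ and then jumps to a uniformly chosen other state. We write $(\cF_t)$ for their filtration, and all events below belong to $\cF_\infty$. \emph{EKI with batch subsampling} is the solution of
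\begin{equation}\label{eq:eki}
\frac{\dd\theta^{(j)}}{\dd t}=-\frac1n\sum_{k=1}^J\big\langle R_{\bsi(t;j)}(\theta^{(k)}),R_{\bsi(t;j)}(\theta^{(j)})\big\rangle\,(\theta^{(k)}-m),\qquad \theta(0)=\theta_0 .
\end{equation}
This is the usual derivative-free update, applied to each particle with its own subset. For affine $R_i$, the right-hand side is $-C\nabla\Phi_{\bsi(t;j)}(\theta^{(j)})$, which is the scheme of \cite{HLS}. Averaging the right-hand side over the index gives \emph{full-data EKI}.

\begin{assumption}\label{ass}
The maps $R_i$ are of class $C^4$, and $H(x)\succ0$ for all $x$. The initial ensemble is deterministic and lies in $\mathcal X=\{\theta: C\succ0\}$.
\end{assumption}

This assumption is in force throughout. Positivity of $H$ is automatic if $\alpha>0$. The condition on $\theta_0$ is no restriction: the particles never leave the affine hull of $\theta_0$, and we identify this hull with $X$. Thus $d\le n$, and $\Phi$, $H$ and $S$ refer to the problem restricted to the search space. Nonlinear equations may explode, so we include global existence in the definition of the events
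\[
\Ocol=\Big\{\sup_t\|m(t)\|<\infty,\ v(t)\to0\Big\},\qquad
\Ocon=\big\{\text{all particles converge to one point }\theta_\infty\big\}\subseteq\Ocol .
\]

\subsection{The critical learning rate}
\begin{definition}
The \emph{critical learning rate} at $x\in X$ is
$\eta_c(x)=\frac{N}{N-1}\lambda_{\max}(H(x)^{-1}S(x))^{-1}\in(0,\infty]$.
\end{definition}
Each index chain has correlation time $\tau=\eta(N-1)/N$: its generator multiplies every centred function by $-1/\tau$. We shall use the matrices
\begin{equation}\label{eq:matrices}
\Sigma=\frac{2\tau}{n}S,\qquad K=2(H-\tau S),\qquad b=K+(d+1)\Sigma=2H-(n-d-1)\Sigma .
\end{equation}
Note that $\eta<\eta_c(x)$ if and only if $K(x)\succ0$, and $\eta\le\eta_c(x)$ if and only if $K(x)\succeq0$. Equation \eqref{eq:eki} is equivariant under linear changes of coordinates, and $\eta_c$ is invariant.

\section{Subsampling near a collapsed ensemble}\label{sec:frame}
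For an open ball $M\subset X$ and $\rho\in(0,1]$, let $\cU(M,\rho)=\{\theta\in\mathcal X: m\in M,\ v<\rho\}$. Estimates written with $\lesssim$ or $O(\cdot)$ hold on $\cU(M,1)$. Their constants may depend on $M$, on the problem and on fixed exponents, but never on the condition number of $C$. In Section~\ref{sec:avg} they are also uniform for bounded $\eta$. Functions on $X$ are evaluated at $m$ unless stated otherwise.

\subsection{A general averaging result}\label{sec:avg}
Choose $o_1,\dots,o_J\in\R^n$ with $\sum_jo_j=0$ and $\sum_jo_jo_j^\top=\Id$, and set $E=n^{-1/2}\sum_j\theta^{(j)}o_j^\top\in\R^{d\times n}$. Then $\theta^{(j)}=m+\sqrt nEo_j$ and $C=EE^\top$. Equation \eqref{eq:eki} becomes
\begin{equation}\label{eq:z}
\dot\theta^{(j)}=-Ez_j(\bsi(t;j)),\qquad z_j(i)=n^{-1/2}\sum_k\big\langle R_i(\theta^{(k)}),R_i(\theta^{(j)})\big\rangle o_k .
\end{equation}
In particular $\dot E=-n^{-1/2}E\sum_jz_jo_j^\top$, so the rank of $E$ is preserved and $\theta(t)\in\mathcal X$.

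We measure smoothness along the vector fields $D_{jl}=\langle Ee_l,\nabla_{\theta^{(j)}}\rangle$, where $j\le J$, $l\le n$ and $e_l$ is a unit coordinate vector. Let $[f](\theta)$ be the largest absolute value at $\theta$ of a product of one, two or three of these fields applied to $f$. Write $\nabla_m=\sum_j\nabla_{\theta^{(j)}}$. For a fixed vector $\gamma$, let $X_{j,\gamma}=\langle C\gamma,\nabla_{\theta^{(j)}}\rangle$, and define
\begin{equation}\label{eq:L}
Lf=-\sum_j\big\langle C\big(\nabla\Phi+H(\theta^{(j)}-m)\big),\nabla_{\theta^{(j)}}f\big\rangle
+\frac\tau N\sum_{i,j}\big(X_{j,\gamma}^2f\big)\Big|_{\gamma=\gamma_i(m)} .
\end{equation}
We put $\Gamma(f,g)=L(fg)-fLg-gLf$ and $\Gamma(f)=\Gamma(f,f)\ge0$, so that $L\chi(f)=\chi'(f)Lf+\frac12\chi''(f)\Gamma(f)$. Let $\cA$ be the generator of the Markov process $(\theta(t),\bsi(t))$.

\begin{lemma}\label{lem:avg}
There is a linear map $f\mapsto f^\sharp$ from $C^3(\mathcal X)$ to $C^1(\mathcal X\times I^J)$, given by a differential operator, with
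\[
|f^\sharp-f|\lesssim v^{1/2}[f],\qquad |\cA f^\sharp-Lf|\lesssim v^{3/2}\big([f]+\|\nabla_mf\|\big).
\]
If the $R_i$ are affine, the term $\|\nabla_mf\|$ can be omitted.
\end{lemma}
\begin{proof} See Appendix~\ref{app:avg}. \end{proof}

The next identity explains the threshold.

\begin{lemma}\label{lem:gen}
On functions of $(m,P)$ we have $L=L_m+L_P$, where
\[
L_mf=-\langle C\nabla\Phi,\nabla_mf\rangle+\frac\tau J\tr(CSC\,\nabla_m^2f),
\]
and $L_P$ is the second-order operator in $P$ determined by
\begin{equation}\label{eq:wishartgen}
LP=b,\qquad \Gamma(\tr(UP))=4\tr(UPU\Sigma)\qquad(U=U^\top).
\end{equation}
\end{lemma}
\begin{proof}
The first sum in \eqref{eq:L} is the vector field $\dot m=-C\nabla\Phi$, $\dot E=-CHE$, along which $\dot P=2H$. Let $Z_0$ be the field $\dot m=C\gamma$, $\dot E=0$, and for $1\le l\le n$ let $Z_l$ be the field $\dot m=0$, $\dot E=C\gamma e_l^\top$. Then $X_{j,\gamma}=J^{-1}Z_0+n^{-1/2}\sum_l(o_j)_lZ_l$. The properties of the $o_j$ give
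\[
\sum_jX_{j,\gamma}^2=\frac1JZ_0^2+\frac1n\sum_{l=1}^nZ_l^2 .
\]
The first term yields the second-order part of $L_m$. With $p_l=PEe_l$, we compute
\[
Z_lP=-(\gamma p_l^\top+p_l\gamma^\top),\qquad Z_lp_l=\gamma-\gamma\,(p_l^\top Ee_l)-p_l(Ee_l)^\top\gamma .
\]
Since $\sum_lp_l(Ee_l)^\top=\Id$, we get $\sum_lZ_lp_l=(n-d-1)\gamma$. Hence $\sum_lZ_l^2P=-2(n-d-1)\gamma\gamma^\top$, and $LP=b$. The formula for $\Gamma$ follows from $Z_l\tr(UP)=-2\gamma^\top Up_l$ and $\sum_lp_lp_l^\top=P$.
\end{proof}

For frozen $m$, \eqref{eq:wishartgen} is the generator of a Wishart process. We use its principal blocks to separate the scales of the ensemble. For $k\le d$, let $P_k,H_k,\Sigma_k,b_k$ be the leading $k\times k$ blocks. Put $v_0=0$ and
\[
C_k=P_k^{-1},\qquad v_k=\tr C_k,\qquad w_k=\frac{v_{k-1}}{v_k},\qquad \Pi_k=\frac{C_k}{v_k}.
\]
With $a=P_{k-1}^{-1}(P_{1k},\dots,P_{k-1,k})^\top$, block inversion gives
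\begin{equation}\label{eq:block}
C_k=\begin{pmatrix}C_{k-1}&0\\0&0\end{pmatrix}+\frac1{P_{kk}-a^\top P_{k-1}a}\begin{pmatrix}-a\\1\end{pmatrix}\begin{pmatrix}-a\\1\end{pmatrix}^{\!\top}.
\end{equation}
Thus $v_1\le\dots\le v_d=v$, and $\Pi_k$ is within $O(w_k)$ of an orthogonal projection of rank one. Finally, for $q\in\R$, let
\begin{equation}\label{eq:mu}
K_k=b_k-(k+1)\Sigma_k=2H_k-(n-d+k)\Sigma_k,\qquad \mu_{k,q}=\tr\big((2q\Sigma_k-K_k)\Pi_k\big).
\end{equation}

\begin{lemma}\label{lem:blocks}
Let $1\le k\le d$, $q\in\R$, and let $\varphi$ be an entry of $\Pi_k$. Then
\begin{itemize}
\item[(i)] $Lv_k^q=q\,v_k^{1+q}\big(\mu_{k,q}+O(w_k)\big)$ and $\Gamma(\log v_k)\lesssim v_k$;
\item[(ii)] $|L\varphi|+\Gamma(\varphi)+|\Gamma(\varphi,\log v_k)|\lesssim v_{k-1}$;
\item[(iii)] $[v_k^q]\lesssim v_k^q$, $[\varphi]\lesssim1$, $[m]\lesssim v^{1/2}$, and $[\tr(UP)]\lesssim\tr(UP)$ uniformly in $U\succeq0$.
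\end{itemize}
\end{lemma}
\begin{proof} See Appendix~\ref{app:blocks}. \end{proof}

\subsection{Ensemble collapse}
The following estimate holds for every learning rate. It implies that the error $v^{3/2}$ in Lemma~\ref{lem:avg} is integrable along almost every collapsing trajectory.

\begin{proposition}\label{prop:int}
Let $\cD=\langle\nabla\Phi,C\nabla\Phi\rangle$. Almost surely on $\Ocol$, the value $\Phi(m(t))$ converges and
\[
\int_0^\infty\big(v(t)^{1+p}+\cD(t)\big)\,\dd t<\infty\qquad\text{for every }p>0 .
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:int}. \end{proof}

We use it through the stopping times
\[
\zeta=\zeta(s,\delta)=\inf\Big\{t\ge s:\ m(t)\notin M\ \text{ or }\ v(t)^{1/2}+\int_s^tv(u)^{3/2}\dd u\ge\delta\Big\},\qquad\delta\in(0,1),
\]
with $\zeta=s$ if explosion has occurred by time $s$. Let $B\subseteq\Ocol$ be an event on which $m(t)\in M$ for all large $t$. By Proposition~\ref{prop:int},
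\begin{equation}\label{eq:zeta}
\Prob\big(B\cap\{\zeta(s,\delta)<\infty\}\big)\to0\qquad(s\to\infty).
\end{equation}
For large $s$ this probability is at most $\delta$, and there is an $\cF_s$-measurable event $B_s\subseteq\{\zeta>s\}$ with $\Prob(B\triangle B_s)\le\delta$. Let $f(t,\theta)$, $s\le t\le T$, be a smooth function of $(t,P)$, possibly with $\cF_s$-measurable parameters, such that $|f|+[f]+T[\partial_tf]\lesssim1$. Apply Dynkin's formula to $f^\sharp$ on $[s,T\wedge\zeta]$ and on the event $B_s$. The errors from Lemma~\ref{lem:avg} add up to $O(\delta)$. Replacing $B_s$ by $B$ and $T\wedge\zeta$ by $T$ in the boundary terms also costs $O(\delta)$. Therefore, uniformly in $T$,
\begin{equation}\label{eq:dynkin}
\E\big[\one_Bf(T,\theta(T))\big]=\E\big[\one_Bf(s,\theta(s))\big]+\E\Big[\one_{B_s}\int_s^{T\wedge\zeta}(\partial_t+L)f\,\dd t\Big]+O(\delta).
\end{equation}

A first consequence is that the ensemble never collapses prematurely.

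\begin{proposition}\label{prop:stat}
Almost surely on $\Ocol$, we have $\liminf_{t\to\infty}\|\nabla\Phi(m(t))\|=0$.
\end{proposition}
\begin{proof}
Since $\cD\ge\|\nabla\Phi\|^2/\tr P$, it suffices to prove that $\int_0^\infty\dd t/\tr P(t)=\infty$. Fix $M$ and $r>0$. Let $B$ be the part of $\Ocol$ on which $m$ stays in $M$ and this integral is at most $r$.

For $f=\exp(-\varepsilon\tr P/T)$, Lemma~\ref{lem:blocks}(iii) gives $[f]\lesssim1$, and \eqref{eq:wishartgen} gives $Lf\ge-c\varepsilon/T$ with $c=c(M)>0$. Take $\varepsilon=1/(2c)$. Letting $T\to\infty$ and then $\delta\to0$ in \eqref{eq:dynkin}, we find
\[
\liminf_{T\to\infty}\E\big[\one_B\exp(-\varepsilon\tr P(T)/T)\big]\ge\Prob(B)/2 .
\]
If $\Prob(B)>0$, the inequality $e^{-y}\le1/y$ shows that $\E[\one_B/\tr P(T)]\ge\varepsilon\Prob(B)/(4T)$ for large $T$. This is not integrable in $T$, contrary to the definition of $B$. Hence $\Prob(B)=0$ for all $M$ and $r$.
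\end{proof}

\section{Analysis of batch subsampling at a constant learning rate}\label{sec:analysis}

\subsection{The limit law of the ensemble covariance}
For $x\in X$ and $U\succeq0$, define
\begin{equation}\label{eq:Lambda}
\psi_x(r)=U\big(\Id+2r\Sigma(x)U\big)^{-1},\qquad
\Lambda_x(U)=\exp\Big(-\int_0^1\tr\big(b(x)\psi_x(r)\big)\dd r\Big).
\end{equation}
This is the Laplace transform familiar from affine processes \cite{CFMT}. If $b=\kappa\Sigma$, it equals $\det(\Id+2\Sigma U)^{-\kappa/2}$, the transform of the Wishart law with $\kappa$ degrees of freedom.

\begin{theorem}[Wishart limit]\label{thm:wishart}
For every event $B\subseteq\Ocon$ on which $\theta_\infty$ is bounded, and every $U\succeq0$,
\[
\lim_{t\to\infty}\E\big[\one_B\exp(-\tr(UP(t))/t)\big]=\E\big[\one_B\Lambda_{\theta_\infty}(U)\big].
\]
\end{theorem}
\begin{proof}
Let $M$ contain all values of $\theta_\infty$ on $B$. Put $x=m(s)$, $\psi=\psi_x(1-t/T)$ and
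\[
f(t,\theta)=\exp\Big(-\int_0^{1-t/T}\tr\big(b(x)\psi_x(r)\big)\dd r-\frac{\tr(\psi P)}T\Big),
\]
with $f=0$ if $x\notin M$. We have $0\preceq\psi\preceq U$ and $\psi_x'=-2\psi_x\Sigma(x)\psi_x$. Hence
\[
\partial_tf=\frac fT\Big(\tr(b(x)\psi)-\frac2T\tr(\psi P\psi\Sigma(x))\Big),\qquad
Lf=-\frac fT\Big(\tr(b(m)\psi)-\frac2T\tr(\psi P\psi\Sigma(m))\Big).
\]
Moreover, $\tr(\psi P\psi)\le\|U\|\tr(\psi P)$, and the functions $y^le^{-y}$ are bounded for $y\ge0$. With Lemma~\ref{lem:blocks}(iii), this gives $|f|+[f]+T[\partial_tf]\lesssim1$ and $|(\partial_t+L)f|\lesssim\|m-x\|/T$. The integral term in \eqref{eq:dynkin} is therefore bounded by a constant times
\[
\delta+\E\Big[\one_B\min\Big\{1,\sup_{t\ge s}\|m(t)-m(s)\|\Big\}\Big].
\]
For $x\in M$, we have $f(T,\theta)=\exp(-\tr(UP)/T)$, and $f(s,\theta(s))\to\Lambda_{m(s)}(U)$ as $T\to\infty$. Now let $T\to\infty$, $s\to\infty$ and $\delta\to0$, in this order.
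\end{proof}

\begin{lemma}\label{lem:nonsing}
Let $W\succeq0$ be a random matrix with Laplace transform $\Lambda_x$. Suppose that $b(x)\succ0$ and $b(x)\succeq\kappa\Sigma(x)$. Then the leading $\ell\times\ell$ block $W_\ell$ is almost surely invertible whenever $1\le\ell\le d$ and $\ell<\kappa$.
\end{lemma}
\begin{proof}
Let $y\in\R^\ell\times\{0\}$ and $\beta=y^\top b(x)y$. Since $y^\top\Sigma(x) y\le\beta/\kappa$,
\[
\E e^{-y^\top Wy}=\exp\Big(-\int_0^1\frac{\beta\,\dd r}{1+2r\,y^\top\Sigma(x) y}\Big)\le(1+2\beta/\kappa)^{-\kappa/2}.
\]
The right-hand side is integrable over $\R^\ell$. So $\int e^{-y^\top Wy}\dd y$ is almost surely finite, which forces $W_\ell\succ0$.
\end{proof}

\subsection{Learning rates above the threshold}
\begin{theorem}[Necessary condition]\label{thm:nec}
Almost surely on $\Ocon$,
\[
\nabla\Phi(\theta_\infty)=0\qquad\text{and}\qquad\eta\le\eta_c(\theta_\infty).
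\]
\end{theorem}
\begin{proof}
The first claim follows from Proposition~\ref{prop:stat}. Suppose that the second fails with positive probability. Then there is a point $x$ with $\eta>\eta_c(x)$ such that $B^r=\Ocon\cap\{\|\theta_\infty-x\|<r\}$ has positive probability for every $r>0$. We shall find a set of ensemble shapes that convergent trajectories avoid, but to which the limit law gives positive mass.

\emph{1. Choice of a block.} Change coordinates so that $H(x)=\Id$ and $S(x)$ is diagonal, with largest entry $\lambda>1/\tau$. Set
\[
\kappa=d+1-n\Big(1-\frac1{\tau\lambda}\Big)<d+1,\qquad k=\max\{1,\lfloor\kappa\rfloor\}\le d,
\]
and order the coordinates so that $S_{kk}(x)=\lambda$. By \eqref{eq:matrices},
\begin{equation}\label{eq:bk}
b(x)=\kappa\Sigma(x)+2\big(\Id-S(x)/\lambda\big).
\end{equation}
As $\kappa<k+1$, we can fix $q\in(0,1/2)$ with $\kappa+2q<k+1$. At $m=x$ and $\Pi_k=e_ke_k^\top$, we then have $\mu_{k,-q}=(k+1-\kappa-2q)\Sigma_{kk}(x)>0$.

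\emph{2. Shapes that prevent convergence.} Consider
\[
h=1-(\Pi_k)_{kk}+w_k^q,\qquad g=1-\exp(-\varepsilon v_k^{-q})\quad(\varepsilon>0).
\]
Both functions are nonnegative and bounded, and $[h]+[g]\lesssim1$ uniformly in $\varepsilon$. Since $\Pi_k\succeq0$ has trace one, $\|\Pi_k-e_ke_k^\top\|\lesssim\sqrt h$. Hence $\mu_{k,-q}$ is bounded below by a positive constant when $h$ and $\|m-x\|$ are small. By the Cauchy--Schwarz inequality, $|\Gamma(\log v_{k-1},\log v_k)|\lesssim v_k\sqrt{w_k}$ for $k\ge2$. Lemma~\ref{lem:blocks} and the product rule now give
\[
Lh=w_k^q\,v_k\big(-q\mu_{k,-q}+O(\sqrt{w_k})\big),\qquad
Lv_k^{-q}=v_k^{1-q}\big(-q\mu_{k,-q}+O(w_k)\big).
\]
For $k=1$ the first formula is trivial, because $h=0$. The function $g$ is concave and increasing in $v_k^{-q}$. So there is $h_0\in(0,1)$ such that $L(h+g)\le0$ whenever $h\le h_0$ and $m$ lies in the ball $M$ of radius $h_0$ about $x$.

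Suppose that $h(\theta(s))\le h_0/8$, and choose an $\cF_s$-measurable $\varepsilon$ with $g(\theta(s))\le h_0/8$. Let $\sigma$ be the first time after $s$ at which $h+g$ reaches $h_0$. Dynkin's formula for $(h+g)^\sharp$, stopped at $\sigma\wedge\zeta(s,\delta)$, yields
\[
h_0\,\Prob(\sigma<\zeta\mid\cF_s)\le h_0/4+O(\delta).
\]
Fix $\delta$ so that the right-hand side is at most $h_0/2$. On $B^r$ we have $g\to1$, and hence $\sigma<\infty$. Thus
\[
\Prob\big(B^r\cap\{\zeta(s,\delta)=\infty\}\mid\cF_s\big)\le\tfrac12\qquad\text{on }\{h(\theta(s))\le h_0/8\}.
\]
For $r\le h_0$, the left-hand side tends to $\one_{B^r}$ in $L^1$, by \eqref{eq:zeta} and L\'evy's zero-one law. We conclude that
\begin{equation}\label{eq:avoid}
\Prob\big(h(\theta(s))\le h_0/8\ \big|\ B^r\big)\to0\qquad(s\to\infty).
\end{equation}
If $k=1$, this is already a contradiction.

\emph{3. The limit law charges these shapes.} Let $k\ge2$, so that $\kappa\ge k$. By Theorem~\ref{thm:wishart} and the continuity theorem for Laplace transforms, the law of $P(t)/t$ given $B^r$ converges weakly to a probability measure $\nu_r$. As $r\to0$, the measures $\nu_r$ converge to the law $\nu$ of a matrix $W$ with transform $\Lambda_x$.

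By \eqref{eq:bk} and Lemma~\ref{lem:nonsing}, $W_{k-1}$ is almost surely invertible. Because $b(x)$ and $\Sigma(x)$ are diagonal,
\[
\Lambda_x\big(\diag(U',u,0)\big)=\Lambda_x\big(\diag(U',0,0)\big)\,\big(1+2u\Sigma_{kk}(x)\big)^{-\kappa/2}
\]
for all $(k-1)\times(k-1)$ matrices $U'\succeq0$ and all $u\ge0$. So $W_{kk}$ is gamma distributed and independent of $W_{k-1}$. Hence there is $\lambda_0>0$ such that the relatively open set
\[
\mathcal W=\{W\succeq0:\ W_{k-1}\succ\lambda_0\Id,\ W_{kk}<\lambda_1\}
\]
has $\nu(\mathcal W)>0$ for every $\lambda_1>0$.

If $P/t\in\mathcal W$, then \eqref{eq:block} gives $w_k\le k\lambda_1/\lambda_0$, $\|a\|^2\le\lambda_1/\lambda_0$ and $1-(\Pi_k)_{kk}\le w_k+\|a\|^2$. For small $\lambda_1$, this implies $h\le h_0/8$. By \eqref{eq:avoid} and the portmanteau theorem, $\nu_r(\mathcal W)=0$ for all $r\le h_0$, and then $\nu(\mathcal W)=0$. This is the desired contradiction.
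\end{proof}

\subsection{Learning rates below the threshold}
\begin{theorem}[Sufficient condition]\label{thm:suf}
Let $\theta^*$ be a strict local minimiser and an isolated stationary point of $\Phi$, and let $\eta<\eta_c(\theta^*)$.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is $r>0$ with the following property. If $\max_j\|\theta_0^{(j)}-\theta^*\|<r$, then all particles converge to $\theta^*$ with probability at least $1-\varepsilon$.
\item[(ii)] If full-data EKI started from $\theta_0$ converges to $\theta^*$, then \eqref{eq:eki} does so with positive probability. This probability tends to one as $\eta\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Choose a ball $M$ about $\theta^*$ on whose closure $K\succeq2c_0\Id$ for some $c_0>0$, and $\theta^*$ is the only stationary point and the only minimiser. The matrix $K_k$ dominates the leading block of $K$. Hence $\mu_{k,q}\le-c_0$ for all $k$ if $q\in(0,1/2)$ is small. Lemma~\ref{lem:blocks}(i) and Young's inequality give
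\[
Lv_k^q\le-\tfrac12qc_0v_k^{1+q}+c\,v_{k-1}^{1+q}.
\]
Choose positive weights $\omega_d,\dots,\omega_1$, in this order, so large that $V=\sum_k\omega_kv_k^q$ satisfies $LV\le-2v^{1+q}$. Note that $v^q\lesssim V\lesssim v^q$ and $[V]\lesssim V$.

Put $\Psi=V+\Phi(m)-\Phi(\theta^*)$. By Lemma~\ref{lem:gen}, $L\Phi(m)=-\cD+O(v^2)$. Lemma~\ref{lem:avg} shows that, for small $\rho$,
\begin{equation}\label{eq:lyap}
\tfrac12f\le f^\sharp\le2f,\qquad\cA f^\sharp\le-v^{1+q}\qquad\text{on }\cU(M,\rho),\quad f\in\{V,\Psi\}.
\end{equation}
Thus $V^\sharp$ and $\Psi^\sharp$, stopped on leaving $\cU(M,\rho)$, are nonnegative supermartingales. At the exit time $\Psi$ is bounded below by a positive constant, so the exit probability is $O(\Psi(\theta_0))$. This is at most $\varepsilon$ for small $r$.

If there is no exit, then almost surely $V^\sharp$ converges and $\int v^{1+q}\dd t<\infty$, so $v\to0$. By Proposition~\ref{prop:stat}, $\theta^*$ is an accumulation point of $m(t)$. By Proposition~\ref{prop:int}, $\Phi(m(t))\to\Phi(\theta^*)$, and therefore $m(t)\to\theta^*$.

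(ii) The radius $r$ in (i) works for all initial indices and all smaller learning rates, since $K$ increases and $\Sigma$ decreases as $\eta$ decreases. Choose $T$ such that the full-data particles are within $r/2$ of $\theta^*$ at time $T$. Integration by parts and Gr\"onwall's inequality, applied in a compact neighbourhood of the full-data trajectory, show that the solution of \eqref{eq:eki} stays at distance less than $r/2$ from that trajectory on $[0,T]$ whenever
\[
\max_{i,j}\ \sup_{t\le T}\Big|\int_0^t\big(\one\{\bsi(u;j)=i\}-1/N\big)\dd u\Big|
\]
is small enough. This event has positive probability, because the chains can run through $I$ cyclically with short, nearly equal holding times. Its probability tends to one as $\eta\to0$, by the ergodic theorem. Now apply (i) at time $T$.
\end{proof}

\subsection{The linear setting}
\begin{theorem}[Phase transition for linear problems]\label{thm:lin}
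Let $R_i(x)=\tilde A_ix-\tilde y_i$, let $\theta^*$ be the minimiser of $\Phi$, and write $\eta_c=\eta_c(\theta^*)$. For every $\theta_0\in\mathcal X$, the event $\Ocol$ coincides almost surely with the event that all particles converge to $\theta^*$. Moreover:
\begin{itemize}
\item[(i)] $\Prob(\Ocol)=0$ if $\eta>\eta_c$, and $\Prob(\Ocol)>0$ if $\eta<\eta_c$.
\item[(ii)] If $\eta<\eta_c$ and $\tilde A_i^\top\tilde A_i$ does not depend on $i$, then $\Prob(\Ocol)=1$.
\item[(iii)] If $\eta<\eta_c$, then almost surely on $\Ocol$,
\[
\max_j\|\theta^{(j)}(t)-\theta^*\|=O(t^{-1/2+\varepsilon})\qquad\text{for every }\varepsilon>0 .
\]
Conditionally on $\Ocol$, $tC(t)$ converges in law to $W^{-1}$, where $W\succ0$ has Laplace transform $\Lambda_{\theta^*}$. In particular, the exponent $1/2$ cannot be improved.
\end{itemize}
\end{theorem}
\begin{proof}
On $\Ocol$, Propositions~\ref{prop:int} and~\ref{prop:stat} give $\Phi(m(t))\to\Phi(\theta^*)$, so the particles converge to $\theta^*$. Put $\Delta=m-\theta^*$. We shall use the following version of the Robbins--Siegmund argument \cite{RS}:
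\begin{equation}\label{eq:RS}
\text{if $Z\ge0$ has drift at most $a(t)(1+Z)$ with $a\ge0$, then $Z$ is bounded a.s.\ on }\Big\{\int a\,\dd t<\infty\Big\}.
\end{equation}
Indeed, $(1+Z)\exp(-\int a)$ is a nonnegative local supermartingale.

(i) Along full-data EKI, $P(t)=P(0)+2tH$ and $\Delta^\top P\Delta$ is constant. So that method converges to $\theta^*$ from every $\theta_0$. The claim follows from Theorems~\ref{thm:nec} and~\ref{thm:suf}(ii).

(ii) There is no explosion, since $\Phi_{\bsi(t;j)}(\theta^{(j)})$ does not increase between jumps. The vectors $\gamma_i$ are now constant. With $\bar\gamma=J^{-1}\sum_j\gamma_{\bsi(t;j)}$,
\[
\dot E=-CHE-n^{-1/2}C\sum_j\gamma_{\bsi(t;j)}o_j^\top,\qquad\dot\Delta=-C(H\Delta+\bar\gamma).
\]
The first equation does not involve $m$, so \eqref{eq:lyap} holds for $f=V$ and all $m$. Hence there is $\rho'>0$ such that, from any state with $v\le\rho'$, the event $\{v\to0,\ \int v^{3/2}\dd t<\infty\}$ has probability at least $1/2$. While all indices coincide, $\dot P=2H$, and after such a period of length $T$ we have $v\le\tr(H^{-1})/(2T)$. For fixed $T$, such periods almost surely occur at arbitrarily late times. By L\'evy's zero-one law, the event has probability one.

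It remains to bound the mean. The process $\tilde\Delta=\Delta-\tau C\bar\gamma$ has drift $-CH\tilde\Delta+O(v^{3/2}+v^2)$ and jumps of size $O(v)$, with global constants. Thus \eqref{eq:RS} applies to $Z=\tilde\Delta^\top H\tilde\Delta$ with $a=c(v^{3/2}+v^2)$.

(iii) It suffices to argue on the event that $\theta$ stays in $\cU(M,\rho)$ after a given integer time $s\ge1$, with all processes stopped at the exit. For $0<\beta<q$, \eqref{eq:lyap} bounds the drift of $t^\beta V^\sharp$ by
\[
c\,t^{\beta-1}v^q-t^\beta v^{1+q}\lesssim t^{\beta-1-q}.
\]
By \eqref{eq:RS}, $t^\beta V^\sharp$ is bounded. Hence $v=O(t^{-1+\varepsilon})$ for every $\varepsilon>0$.

Next, let $u=n/J+\Delta^\top P\Delta$. Lemma~\ref{lem:gen} gives
\[
Lu=(d+1-n)\Delta^\top\Sigma\Delta+\frac nJ\tr(\Sigma C),\qquad\Gamma(u)=4u\,\Delta^\top\Sigma\Delta .
\]
Since $d\le n$ and $u\ge1/2$, it follows that
\[
L\sqrt u=\frac1{2\sqrt u}\Big((d-n)\Delta^\top\Sigma\Delta+\frac nJ\tr(\Sigma C)\Big)\le c\,v .
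\]
We also have $[\sqrt u]\lesssim\sqrt u$; see the end of Appendix~\ref{app:blocks}. After decreasing $\rho$, Lemma~\ref{lem:avg} gives $(\sqrt u)^\sharp\ge\sqrt u/2$. It also shows that \eqref{eq:RS} applies to $Z=t^{-2\varepsilon}(\sqrt u)^\sharp$ with the integrable rate $a=c(t^{-2\varepsilon}v+v^{3/2})$. So $u=O(t^{4\varepsilon})$ and $\|\Delta\|^2\le uv=O(t^{-1+5\varepsilon})$. This proves the rate.

The limit law follows from Theorem~\ref{thm:wishart} and from Lemma~\ref{lem:nonsing} with $\kappa=d+1$.
\end{proof}

For instance, take $d=1$, $N=2$ and $R_{1,2}(x)=x\mp y$ with $y\neq0$. For every ensemble size, the particles converge almost surely if $\eta<2/y^2$, and almost surely fail to converge to a common point if $\eta>2/y^2$. Single subsampling has no such threshold for the decay of the covariance. There $\dot P=2\tilde A_{\bsi(t)}^\top\tilde A_{\bsi(t)}$, so $P(t)/t\to2H$ for every $\eta$.

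\section{The large data regime}\label{sec:large}
For a correctly specified statistical model, the covariance of the gradients at the true parameter equals the Gauss--Newton matrix. This is the identity behind the information matrix test \cite{White}. Theorem~\ref{thm:nec} says that batch subsampling performs a one-sided test of this kind on its own limit.

Let $M$ be a closed ball centred at $\theta^\dagger\in X$. Let $G_1,G_2,\dots$ be i.i.d.\ random $C^4$ maps $X\to\R^\ell$ whose $C^1(M)$ norms are bounded by a constant. Let $y_i=G_i(\theta^\dagger)+\xi_i$, with $\xi_i\sim\mathrm N(0,\Id)$ independent of each other and of the maps. Fix $\alpha>0$, and define
\[
H_\infty(x)=\E\big[\mathrm DG_1(x)^\top\mathrm DG_1(x)\big],\qquad\Xi(x)=\E\big[g(x)g(x)^\top\big],
\]
where $g(x)=\mathrm DG_1(x)^\top(G_1(x)-G_1(\theta^\dagger))$ is the gradient of the noise-free subset misfit.

\begin{corollary}\label{cor:stat}
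Assume that $H_\infty\succ0$ on $M$ and that $\Xi(x)\ne0$ for all $x\in M\setminus\{\theta^\dagger\}$. Then the following holds for almost every data sequence.
\begin{itemize}
\item[(i)] If $\theta_N^*$ minimises $\Phi$ over $M$, then $\theta^*_N\to\theta^\dagger$ and $\eta_c(\theta_N^*)\to1$ as $N\to\infty$.
\item[(ii)] For every $\varepsilon>0$ there is a deterministic $\eta_0<1$ such that, for all large $N$, all $\eta\ge\eta_0$, all $J>d$ and all $\theta_0\in\mathcal X$,
\[
\Prob\big(\Ocon\cap\{\theta_\infty\in M,\ \|\theta_\infty-\theta^\dagger\|\ge\varepsilon\}\big)=0,
\]
where the probability refers to the switching.
\end{itemize}
\end{corollary}
\begin{proof}
By the strong law of large numbers in $C(M)$, uniformly on $M$,
\[
\Phi\to\tfrac12\E\|G_1(\cdot)-G_1(\theta^\dagger)\|^2+\tfrac\ell2,\qquad H\to H_\infty,\qquad\frac1N\sum_i\nabla\Phi_i\nabla\Phi_i^\top\to H_\infty+\Xi .
\]
At a stationary point of $\Phi$, the last average equals $S$. Hence, uniformly over the stationary points $x\in M$,
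\[
\eta_c(x)-\big(1+\lambda_{\max}(H_\infty(x)^{-1}\Xi(x))\big)^{-1}\to0 .
\]
The assumption on $\Xi$ makes $\theta^\dagger$ the unique minimiser of the limit of $\Phi$. So $\theta_N^*\to\theta^\dagger$, and $\theta_N^*$ is eventually stationary. Since $\Xi(\theta^\dagger)=0$, this proves (i). On the compact set $\{x\in M:\|x-\theta^\dagger\|\ge\varepsilon\}$, the function $\lambda_{\max}(H_\infty^{-1}\Xi)$ is continuous and positive. So (ii) follows from Theorem~\ref{thm:nec}.
\end{proof}

As an example, consider frequency estimation with $G_i(x)=\sin(t_ix+\phi_i)$, where $t_i$ and $\phi_i$ are independent and uniform on $[1,2]$ and $[0,2\pi]$. With $z=x-\theta^\dagger$, the limiting potential is $1-(\sin2z-\sin z)/(2z)$, which has infinitely many local minimisers. The assumptions of Corollary~\ref{cor:stat} hold on every ball $M$. By Theorem~\ref{thm:suf}, each nondegenerate local minimiser of $\Phi$ traps nearby ensembles with high probability when $\eta$ is small. For fixed $\eta\in[\eta_0,1)$ and large $N$, the spurious ones in $M$ are almost surely not limits, while the global minimiser still satisfies $\eta<\eta_c$.

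\section{Conclusions}\label{sec:concl}
Batch subsampling can converge without variance inflation and without a vanishing learning rate, for nonlinear as well as linear models. Whether a minimiser can be a limit is decided by comparing $\eta$ with $\eta_c$. Since $\eta_c$ is smaller where the data subsets disagree, a constant learning rate also selects among minimisers.

Some questions remain open. We have not treated the boundary case $\eta=\eta_c$. Below the threshold, we proved convergence with probability one only for linear problems with a common Hessian; in general we obtain positive probability. Above the threshold, our result excludes convergence of trajectories. It does not exclude convergence in probability, with ever rarer excursions of the ensemble. Finally, Corollary~\ref{cor:stat} rules out spurious limits but does not guarantee that the global minimiser is found from every initial ensemble.

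\appendix
\section{Proofs of the auxiliary results}

\subsection{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
Write $D_j=(D_{j1},\dots,D_{jn})$. By \eqref{eq:z}, $\cA=\bF_\bsi+Q$, where $\bF_\bsi=-\sum_jz_j(i_j)\cdot D_j$ for $\bsi=(i_1,\dots,i_J)$, and $Q$ generates the index chains. A bar denotes the uniform average over the indices. The operator $Q$ is invertible on centred functions, and its inverse is proportional to $\tau$. Define
\[
f_1=\tau(\bF_\bsi-\overline\bF)f,\qquad f_2=-Q^{-1}\big(\bF_\bsi f_1-\overline{\bF f_1}\big),\qquad f^\sharp=f+f_1+f_2 .
\]
The function $f_1$ is a sum of centred functions of one index each. Hence $Qf_1=-f_1/\tau$, and
\[
\cA f^\sharp=\overline\bF f+\overline{\bF f_1}+\bF_\bsi f_2 .
\]
The functions $z_j(i)$ are $C^4$ in $(m,E)\in\R^d\times\R^{d\times n}$ and vanish at $E=0$. The coefficients of the $D_{jl}$ are linear in $E$. So $z_j(i)$ and its first two $D$-derivatives are $O(v^{1/2})$. It follows that
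\[
f_1=O(v^{1/2}[f]),\qquad f_2=O(v[f]),\qquad\bF_\bsi f_2=O(v^{3/2}[f]).
\]

Expand $R_i$ about $m$ in \eqref{eq:z}, and use $\sum_ko_k=0$ and $\sum_ko_ko_k^\top=\Id$. This gives
\[
z_j(i)=E^\top\big(\nabla\Phi_i+\mathrm DR_i^\top\mathrm DR_i\,(\theta^{(j)}-m)\big)+\beta_i+O(v^{3/2}),
\]
where $\beta_i=\frac{\sqrt n}2\sum_k\langle\mathrm D^2R_i[Eo_k,Eo_k],R_i\rangle o_k=O(v)$ does not depend on $j$. Since $\sum_jD_jf=E^\top\nabla_mf$, the term $\overline\bF f$ equals the first-order sum in \eqref{eq:L} up to $O(v^{3/2}([f]+\|\nabla_mf\|))$. For affine maps there is no error at this step.

Let $\tilde z_j(i)=z_j(i)-\bar z_j$. Terms with two different particles average to zero, so
\[
\overline{\bF f_1}=\frac\tau N\sum_{i,j}\big(\tilde z_j(i)\cdot D_j\big)^2f .
\]
The difference $\tilde z_j(i)-E^\top\gamma_i(m)$ is $C^2$ and vanishes to second order at $E=0$. Hence it and its $D$-derivatives are $O(v)$. Moreover, $E^\top D_{jl}(\gamma_i(m))=O(v)$. We may therefore replace $\tilde z_j(i)$ by $E^\top\gamma$, and set $\gamma=\gamma_i(m)$ after differentiating, at a cost of $O(v^{3/2}[f])$. As $(E^\top\gamma)\cdot D_j=X_{j,\gamma}$, this gives the second sum in \eqref{eq:L}. \qed

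\subsection{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}
Polarising \eqref{eq:wishartgen} gives
\[
\Gamma(P_{ij},P_{i'j'})=P_{ii'}\Sigma_{jj'}+P_{ij'}\Sigma_{ji'}+P_{ji'}\Sigma_{ij'}+P_{jj'}\Sigma_{ii'} .
\]
Apply the second-order chain rule to $C_k=P_k^{-1}$. For symmetric $A,A'$, we obtain
\begin{align*}
LC_k&=-C_kb_kC_k+C_k\big((k+2)\Sigma_k+\tr(\Sigma_kC_k)P_k\big)C_k
=-C_k(K_k-\Sigma_k)C_k+\tr(\Sigma_kC_k)C_k,\\
\Gamma\big(&\tr(AC_k),\tr(A'C_k)\big)=4\tr(C_kAC_kA'C_k\Sigma_k).
\end{align*}

(i) These formulas give $\Gamma(\log v_k)=4v_k\tr(\Sigma_k\Pi_k^3)$ and
\[
Lv_k^q=q\,v_k^{1+q}\Big(-\tr\big((K_k-\Sigma_k)\Pi_k^2\big)+\tr(\Sigma_k\Pi_k)+2(q-1)\tr(\Sigma_k\Pi_k^3)\Big).
\]
By \eqref{eq:block}, both $\Pi_k^2$ and $\Pi_k^3$ equal $\Pi_k+O(w_k)$. The claim follows.

(ii) Write $\varphi=\tr(A\Pi_k)$ with $A$ symmetric, and let $Y=\Pi_k(A-\varphi\Id)\Pi_k$. This polynomial in $\Pi_k$ vanishes at orthogonal projections of rank one, so $Y=O(w_k)$. The quotient rule gives
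\begin{gather*}
\Gamma(\varphi,\log v_k)=4v_k\tr(Y\Pi_k\Sigma_k),\qquad\Gamma(\varphi)=4v_k\tr\big(Y(A-\varphi\Id)\Pi_k\Sigma_k\big),\\
L\varphi=-v_k\tr\big(Y(K_k-\Sigma_k)\big)-\Gamma(\varphi,\log v_k).
\end{gather*}
Each expression is $O(v_kw_k)=O(v_{k-1})$.

(iii) Call a positive definite matrix function $Y$ \emph{tame} if $-cY\preceq DY\preceq cY$ for every product $D$ of at most three fields $D_{jl}$. We have $D_{jl}E=n^{-1/2}Ee_lo_j^\top$, which is $E$ times a constant matrix. So $DC=EAE^\top$ with $A$ constant and symmetric, and $C$ is tame.

Tameness passes to principal blocks and to $\tr(UY)$ for nonzero $U\succeq0$, with the same constant. It passes to inverses, because $Y^{1/2}D(Y^{-1})Y^{1/2}$ is a polynomial in matrices of the form $Y^{-1/2}(D'Y)Y^{-1/2}$. For scalars it also passes to products and real powers. Hence $P$, $\tr(UP)$, $C_k$ and $v_k^q$ are tame, and $[\varphi]\lesssim1$ follows from the product rule. Finally, $D_{jl}m=Ee_l/J$ gives $[m]\lesssim v^{1/2}$. \qed

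The same argument applies to the function $u$ in the proof of Theorem~\ref{thm:lin}. Let $\Theta$ be the $(d+1)\times J$ matrix with columns $(1,\theta^{(j)}-\theta^*)$. The vector $(0,Ee_l)$ is a fixed linear combination of these columns, so $D_{jl}\Theta$ is $\Theta$ times a constant matrix. Hence $\Theta\Theta^\top$ is tame, and so are $u=n\big((\Theta\Theta^\top)^{-1}\big)_{11}$ and $\sqrt u$.

\subsection{Proof of Proposition~\ref{prop:int}}\label{app:int}
We may assume that $p\le1/3$. The drift coefficient $\mu_{k,q}$ has no definite sign, so we multiply $v_k^q$ by an odd power of it. For $q\in(0,1/3]$, let
\[
f_{k,q}=\mu_{k,q}^3\,v_k^q .
\]
On $\cU(M,1)$, the quantities $f_{k,q}$, $[f_{k,q}]$ and $\nabla_mf_{k,q}$ are bounded. For fixed $m$, the function $\mu_{k,q}$ is linear in $\Pi_k$. So Lemma~\ref{lem:blocks}(i) and (ii) give
\[
L_Pf_{k,q}=q\mu_{k,q}^4v_k^{1+q}+O\big(|\mu_{k,q}|v_k^qv_{k-1}\big).
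\]
Since $\|C\nabla\Phi\|^2\le v\cD$, we also have
\[
|L_mf_{k,q}|\lesssim v^q(v\cD)^{1/2}+v^2\lesssim v^{1+2q}+\cD .
\]
Young's inequality gives $|\mu_{k,q}|v_k^qv_{k-1}\le\varepsilon|\mu_{k,q}|^{1+1/q}v_k^{1+q}+c_\varepsilon v_{k-1}^{1+q}$. As $1+1/q\ge4$ and $\mu_{k,q}$ is bounded, we obtain
\begin{equation}\label{eq:fkq}
Lf_{k,q}\ge\tfrac q2\mu_{k,q}^4v_k^{1+q}-c\big(v_{k-1}^{1+q}+v^{1+2q}+\cD\big).
\end{equation}

The coefficients for two different exponents cannot vanish together. Indeed, by \eqref{eq:mu},
\[
\mu_{k,q}=(2q+n-d+k)\tr(\Sigma_k\Pi_k)-2\tr(H_k\Pi_k).
\]
For $q\ne q'$, the number $\tr(H_k\Pi_k)\ge\lambda_{\min}(H)$ is thus a fixed linear combination of $\mu_{k,q}$ and $\mu_{k,q'}$. Hence $\mu_{k,q}^4+\mu_{k,q'}^4$ is bounded below by a positive constant.

Choose $p/2<q_0<q_1<\dots<q_d=p$, and put $f_k=f_{k,q_{k-1}}+f_{k,q_k}$. As all $v_k$ are at most one, \eqref{eq:fkq} yields
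\[
Lf_k\ge c'v_k^{1+q_k}-c\big(v_{k-1}^{1+q_{k-1}}+v^{1+2q_0}+\cD\big),\qquad c'>0 .
\]
The first loss term at level $k$ has the same form as the gain at level $k-1$, and it vanishes for $k=1$. Also $L\Phi(m)=-\cD+O(v^2)$. We can therefore choose positive weights $\omega_d,\dots,\omega_1,\omega_0$, in this order, such that $F=\sum_{k=1}^d\omega_kf_k-\omega_0\Phi(m)$ satisfies
\[
LF\ge2v^{1+p}+\cD-c\,v^{1+2q_0}.
\]
Since $p<2q_0$ and $p<1/2$, Lemma~\ref{lem:avg} provides $\rho>0$ such that $\cA F^\sharp\ge v^{1+p}+\cD$ on $\cU(M,\rho)$.

Let $\sigma$ be the first time $t\ge s$ at which $\theta(t)\notin\cU(M,\rho)$, with $\sigma=s$ after an explosion. The function $F^\sharp$ is bounded on $\cU(M,\rho)$, so Dynkin's formula gives
\[
\E\int_s^\sigma\big(v^{1+p}+\cD\big)\dd t<\infty .
\]
Furthermore, $|\cA(\Phi(m)^\sharp)|\lesssim\cD+v^{3/2}$. The stopped process $\Phi(m)^\sharp$ is bounded and its drift has integrable total variation. Its martingale part is thus bounded in $L^1$, and the process converges almost surely. On $\Ocol$ we have $\Phi(m)^\sharp-\Phi(m)\to0$.

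Finally, $\Ocol$ is covered by the countably many events $\{\sigma=\infty\}$ obtained from integer times $s$ and balls $M$ of integer radius about the origin. Taking a sequence $p\downarrow0$ completes the proof. \qed

\end{document}
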